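# Exact-Mean Decompositions for Unsplittable Flows with Few Sinks: A Constant Radius for Arbitrary Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

It is open whether every fractional single-source flow can be made unsplittable at no extra cost while each arc load grows by $O(D)$, where $D$ is the largest demand. Nikolenko reduced this question to demands in one factor-two band and singled out many incomparable values in a band as the arithmetic obstruction. We show that this obstruction disappears when the number of sinks is bounded.

On every acyclic digraph, for arbitrarily many demands of arbitrary sizes placed at $q$ distinct sinks, every feasible flow is a convex combination of unsplittable routings that differ from it by $O(qD)$ on every arc. The bound also holds with $q$ replaced by the *label rank*, which is at most both the number of sinks and the number of demand values.

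The main step is a weighted path decomposition theorem. An integral acyclic $s$–$t$ flow of value $n$ splits into $n$ paths, carrying any $n$ prescribed weights, so that every arc receives its proportional share up to a constant times the spread of the weights. The proof uses the Marcus–Spielman–Srivastava theorem, and its constant is very large. We also give an elementary bound with an iterated logarithm in place of the constant. With unboundedly many sinks, we show that path counts and loads cannot both be rounded with constant error. The unrestricted question remains open.

## 1 Introduction

**The problem and its status.** We are given a digraph with a source $s$ and $k$ commodities. Commodity $i$ has a sink $t_i$ and a demand $d_i\in(0,D]$, and several commodities may share a sink. Given a fractional flow $\mathbf x$ meeting the demands, we want one path per commodity, with load vector $\mathbf y$ close to $\mathbf x$.

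Dinitz, Garg, and Goemans [7] achieve $\mathbf y\le\mathbf x+D\mathbf 1$. Goemans conjectured that one can also keep $\mathbf c^{\mathsf T}\mathbf y\le\mathbf c^{\mathsf T}\mathbf x$ for given costs $\mathbf c\ge\mathbf 0$. Morell and Skutella [13] conjectured $|\mathbf y-\mathbf x|\le D\mathbf 1$ on acyclic digraphs. Both conjectures are false as stated [16, 4], and both are open with $O(D)$ in place of $D$. The best general bound we know is $O(D\log k)$, due to Kumar and Swamy [10].

Nikolenko [14] showed that the cost question is equivalent to writing $\mathbf x$ as the mean of nearby routings. He obtained the bound $2mD$ when each dyadic band contains at most $m$ demand values, and asked for a bound independent of $m$ [14, Open Problem 11.1]. He also explained why the natural approach breaks down. One can round the *number* of paths on each arc by flow integrality, but the rounded flow does not record which demand travels on which path [14, Section 5 and Open Problem 11.3].

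**The main idea.** When demands share a sink, we are free to choose which demand travels on which path. We use this freedom to balance the loads while keeping the path counts fixed.

Cut the range of the demands into $M$ equal intervals, split the integral flow among them, and recurse. Each subproblem has $1/M$ of the spread, but there are $M$ subproblems. Every level of the recursion therefore costs the same, and the total error is logarithmic.

To make the recursion converge, we eliminate one of the $M$ subproblems. Its demands are routed arbitrarily, and their error is cancelled by exchanging light and heavy demands along a circulation. Such a circulation exists if the rest of the flow keeps a fixed fraction of every cut. Most of the paper is spent arranging this.

**Contributions.** A *product block* is a set of commodities in which every sink requests a whole number of copies of one common list of demands. The *label rank* $\nu$ of an instance is the least number of product blocks that partition its commodities. Commodities with a common sink form a product block, and so do commodities with a common demand. Hence $\nu$ is at most the number of sinks and at most the number of values.

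1. **Constant radius for bounded label rank** (Theorem 7.2). On an acyclic digraph, every feasible flow is the mean of routings satisfying $|\mathbf y-\mathbf x|\le C\nu D\mathbf 1$, where $C$ is an absolute constant. Thus both conjectures hold up to a constant factor whenever the number of sinks is bounded.

2. **Balanced decompositions** (Theorem 7.1). For one product block, *every* integral flow of path counts can be labelled so that the loads are proportional to the counts, up to a constant times the spread of the demands.

3. **An explicit bound** (Theorem 8.1). With at most $m\ge2$ values per dyadic band, the radius is at most $3\nu D\log^*m$.

4. **A limit to count-preserving rounding** (Proposition 9.1). If the label rank is unbounded, keeping path counts within a constant can force unbounded overload, even inside one band.

| Instances, on any acyclic digraph | Radius divided by $D$ | Source |
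|---|---|---|
| at most $m$ values per band | $2m$ | [14] |
| $k$ commodities | $O(\log k)$ | [10] |
| one sink, arbitrary demands | $O(1)$ | Theorem 7.2 |
| $q$ sinks, arbitrary demands | $O(q)$ | Theorem 7.2 |
| label rank at most $\nu$ in each band | $O(\nu)$ | Theorem 7.2 |

Sections 2 and 3 cover earlier work and the tools we quote. Sections 4 and 5 prove a cut-splitting lemma, and Section 6 applies it to flows. Section 7 contains the main theorems. Sections 8 and 9 prove the last two results, and Section 10 lists open problems. No proof depends on computation.

## 2 Related work

**Additive bounds with costs.** Constant error is known for divisibility chains of demands [13], planar digraphs [18], and series-parallel digraphs [1]. Each of these results restricts the demand values or the graph. For arbitrary values on arbitrary acyclic digraphs, we know of no earlier bound in terms of $k$ below $O(D\log k)$, even for one sink. Swamy, Traub, Vargas Koch, and Zenklusen [17] convert two-sided bounds into cost guarantees, and Lemma 3.3 is their argument.

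**Thin subgraphs.** Anari and Oveis Gharan [2] combined the Marcus–Spielman–Srivastava theorem [12] with auxiliary quadratic forms that are controlled only on cuts. We use the same idea in Section 5. The strong thin tree conjecture was recently proved in [15]. That statement bounds a subgraph from above on each cut, whereas we also need a proportional lower bound. We therefore prove the cut-splitting lemma that we need. It serves only as a tool, and we claim no priority for it.

**Other sources of ideas.** Section 4 is a variant of the potential arguments for light spanners in [5, 11]. The two-pass colouring in Section 5 is a weighted form of the standard proof of the Chvátal–Lovász quasi-kernel theorem [6]. Section 8 draws on grouping in bin packing [9], and padding is also passed to a later rounding step in [10]. Section 9 unfolds an online adversary into a tree, as in [3].

## 3 Preliminaries

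### 3.1 Setting

The digraph $G=(V,A)$ is acyclic and may have parallel arcs. For arc vectors, $\|\cdot\|$ is the maximum norm. A flow is *feasible* if it is nonnegative and its net inflow at each $v\ne s$ is the total demand at $v$.

Following [14], a *two-sided exact-mean decomposition of radius $\rho$* for $\mathbf x$ is a law on routings $\mathbf Y$ inside $\operatorname{supp}(\mathbf x)$ such that $\mathbb E\mathbf Y=\mathbf x$ and $\|\mathbf Y-\mathbf x\|\le\rho$ always. For every cost vector, some routing in this law costs at most $\mathbf c^{\mathsf T}\mathbf x$.

A *profile* is a nonzero vector $\mathbf b\in\mathbb Z_{\ge0}^{V\setminus\{s\}}$. A *$\mathbf b$-flow of value $n$* is a nonnegative flow with net inflow $nb_v$ at each $v\ne s$. A *unit* is an integral $\mathbf b$-flow of value one. It decomposes into paths from $s$, with $b_t$ of them ending at $t$. In the basic case $\mathbf b=\mathbf 1_t$, a unit is one $s$–$t$ path. Circulations may have negative entries.

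A product block is specified by a profile $\mathbf b$ and a list $d_1,\dots,d_n$. For each $i$ and $t$ it has $b_t$ commodities with sink $t$ and demand $d_i$. Its feasible flows are the $\mathbf b$-flows of value $\sum_i d_i$. Any units $\mathbf v_1,\dots,\mathbf v_n$ give a routing with load $\sum_i d_i\mathbf v_i$.

### 3.2 Primitives

By flow integrality, a $\mathbf b$-flow $\mathbf f$ of integral value is the mean of integral $\mathbf b$-flows of that value lying between $\lfloor\mathbf f\rfloor$ and $\lceil\mathbf f\rceil$. We call these the *roundings* of $\mathbf f$.

**Lemma 3.1 (proportional splitting).** *Let $\mathbf N$ be an integral $\mathbf b$-flow of value $n\ge1$.*

1. *$\mathbf N$ is a sum of $n$ units, each within distance $1$ of $\mathbf N/n$.*
2. *For nonnegative integers with $n_1+\dots+n_M=n$, it is a sum of integral $\mathbf b$-flows $\mathbf N_p$ of values $n_p$ with $\|\mathbf N_p-n_p\mathbf N/n\|\le M$.*

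*Proof.* For (1), remove a rounding $\mathbf v$ of $\mathbf N/n$. If $n>1$, then $(\mathbf N-\mathbf v)/(n-1)$ still lies between $\lfloor\mathbf N/n\rfloor$ and $\lceil\mathbf N/n\rceil$, so we can repeat. For (2), remove a rounding of $n_1\mathbf N/n$. The remainder is nonnegative and within $1$ of its proportional share. Induct on $M$. $\square$

Write $\delta(U)$ for the set of edges with exactly one end in $U$. We use three further published facts.

- **Cut condition** [8]. In a multigraph with arbitrarily oriented edges, prescribed net inflows summing to zero are realized by a signed flow with $|f_e|\le c_e$ if and only if their sum over every $U$ is at most $c(\delta(U))$.
- **Tree packing** [19]. A $2j$-edge-connected multigraph has $j$ edge-disjoint spanning trees.
- **Vector partition** [12, Corollary 1.5]. If $\sum_i u_iu_i^{\mathsf T}=I$ and $|u_i|^2\le\eta$ for all $i$, then the indices split into two parts, each with $\sum u_iu_i^{\mathsf T}\preceq(1/\sqrt2+\sqrt\eta)^2I$.

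**Lemma 3.2 (halving short vectors).** *Let $z_i$ be finitely many Euclidean vectors with $|z_i|^2\le\tau$, where $\tau>0$, and let $B=\sum_i z_iz_i^{\mathsf T}$. The indices split into two parts, each with $\sum z_iz_i^{\mathsf T}\succeq B/3-67\tau I$.*

*Proof.* Put $B'=B+100\tau I$. The vectors $B'^{-1/2}z_i$ have squared norm at most $1/100$, and their outer products sum to at most $I$. Add vectors obeying the same norm bound until the sum is $I$, and apply the vector partition theorem. Since $(1/\sqrt2+1/10)^2<2/3$, each part of the original family sums to at most $\frac23B'$. The other part then sums to at least $B-\frac23B'$. $\square$

### 3.3 From one routing to an exact mean

**Lemma 3.3 (transfer; [17], see also [14, Theorems 8.1 and 8.20]).** *Suppose that every feasible flow $\mathbf p$ of an instance has a routing inside $\operatorname{supp}(\mathbf p)$ within distance $\Delta$ of $\mathbf p$. Then every feasible flow $\mathbf x$ has a two-sided exact-mean decomposition of radius $2\Delta$.*

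*Proof.* Delete the arcs outside $\operatorname{supp}(\mathbf x)$. If the claim fails, separation gives $\mathbf c$ with $\mathbf c^{\mathsf T}\mathbf y>\mathbf c^{\mathsf T}\mathbf x$ for all routings $\mathbf y$ within $2\Delta$ of $\mathbf x$.

Let $\mathbf p$ be a cheapest feasible flow within $\Delta$ of $\mathbf x$, and let $\mathbf y$ be the routing supplied for $\mathbf p$. For small $\epsilon>0$, the flow $\mathbf p+\epsilon(\mathbf x-\mathbf y)$ is feasible and cheaper than $\mathbf p$. It differs from $\mathbf x$ by $(1-\epsilon)(\mathbf p-\mathbf x)+\epsilon(\mathbf p-\mathbf y)$, which has norm at most $\Delta$. This is a contradiction. $\square$

## 4 Essential edges and skeletons

In this section we show that edges without a nearly equal detour can be clustered cheaply, at all length scales together.

Let $H$ be a connected loopless multigraph with positive edge lengths $\ell$. Fix a spanning tree $T$ and a number $0<\gamma\le1/8$. An edge $e\notin T$ is *essential* if every path in $H-e$ between its ends is longer than $(1+8\gamma)\ell_e$.

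For each scale $r\in2^{\mathbb Z}$, let $E_r$ consist of the essential edges with $r\le\ell_e<2r$. Let $X_r$ be a maximal set of their endpoints whose pairwise distances exceed $3\gamma r$.

**Lemma 4.1 (few clusters).** *$\sum_r r|X_r|\le C(\gamma)\,\ell(T)$, where $C(\gamma)$ depends only on $\gamma$.*

*Proof.* View edges as line segments. Let $H_t$ be the union of $T$ and all edges of length at most $t$, with its path metric. A *$t$-skeleton* is a finite metric tree with a 1-Lipschitz map into $H_t$ whose image comes within distance $t$ of every vertex. Let $\sigma(t)$ be the infimum of the lengths of $t$-skeletons. This function is nonincreasing, and $0\le\sigma(t)\le\ell(T)$.

We will prove
$$r|X_r|\le O_\gamma\big(r+\sigma(\gamma r)-\sigma(64r)\big).\tag{1}$$
This suffices. An essential edge is shorter than its path in $T$, so the scales with $X_r\ne\varnothing$ sum to at most $2\ell(T)$. The differences of $\sigma$ telescope, with $O(\log(1/\gamma))$ overlaps.

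**Pieces.** Fix $r$ and put $t=\gamma r$. Take a $t$-skeleton $S$ of length at most $\sigma(t)+r$, and put $\Delta=\ell(S)-\sigma(64r)$. For each vertex $u$, choose a point $u^*\in S$ whose image is within $t$ of $u$ in $H_t$.

The points $u^*$ with $u\in X_r$ are more than $t$ apart in $S$. Walking around a subtree of length at most $12r$ shows that it contains at most $24/\gamma+1$ of them. So we may assume $\ell(S)>12r$.

Cut $S$ into subtrees, called *pieces*, with lengths in $[4r,12r]$. To do so, root $S$ and take a lowest point with length at least $4r$ below it. Each branch there has length at most $4r$, so we can cut off branches of total length in $[4r,8r]$. Repeat until at most $12r$ remains.

A point shared by pieces is a *junction*. Pieces and junctions form an incidence tree, and all its leaves are pieces. Let $\lambda$ be the number of leaves. Assign each $u^*$ to one piece containing it.

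We now shorten $S$ in three separate ways. Each uses only edges of $H_{2r}$ and leaves every deleted point within $36r$ of a retained point. Each therefore produces a $64r$-skeleton and saves length at most $\Delta$.

**Leaves.** Delete all leaf pieces, retaining their junctions. This saves at least $4r\lambda$, so $\lambda\le\Delta/(4r)$.

Call a piece *regular* if all nodes within distance two of it in the incidence tree have degree two. The nodes of other degrees have total degree at most $4\lambda$, so at most $12\lambda$ pieces are irregular.

The *window* of a regular piece consists of that piece, its *centre*, and the two neighbouring pieces, its *wings*. It meets the rest of $S$ only at its two outer junctions, and it shares a piece with at most four other windows.

Suppose that $p$ regular pieces are assigned a point $u^*$ with $u\in X_r$. Select at least $p/5$ of their windows with no piece in common. For each selected window, choose such a vertex $u$ for its centre and an edge $e=uv\in E_r$. The route through $e$ gives a *link* from $u^*$ to $v^*$ of length at most $\ell_e+2t\le3r$. Call the window *near* if $v^*$ is assigned to one of its pieces, and *far* otherwise.

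**Near windows.** The *spine* of a window is the path between its outer junctions. Let $x,y$ be the spine points nearest to $u^*,v^*$, and let $o$ be the length of the window off the spine. Since $e$ is essential and $H_t\subseteq H-e$,
$$o+\operatorname{dist}_S(x,y)\ge\operatorname{dist}_S(u^*,v^*)>(1+8\gamma)\ell_e-2t\ge\ell_e+6t.$$
If $o\ge2t$, keep only the spine. Otherwise $\operatorname{dist}_S(x,y)>\ell_e+4t$. In that case delete the open spine segment between $x$ and $y$, with everything attached to it, and insert the link.

Either operation saves at least $2t$ and keeps the outer junctions connected. We can perform them in all near windows at once, so there are at most $\Delta/(2t)$ near windows.

**Far windows.** A far window points to at most one other selected window, namely the one holding $v^*$. A loopless digraph of out-degree at most one is 3-colourable. So we can choose $j$ far windows, at least a third of them, none pointing to another.

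Remove their $2j$ wings, retaining the junctions. This leaves $2j+1$ components, which the wings join as the edges of a tree. Each chosen centre is a component by itself. The $j$ links join distinct centres to components that are not centres, so they form a forest on the components.

Extend this forest to a spanning tree using $j$ wings, and discard the other $j$ wings. The saving is at least $j(4r-3r)$. Hence there are at most $3\Delta/r$ far windows.

Altogether $|X_r|=O_\gamma(p+\lambda)=O_\gamma(\Delta/r)$, which proves (1). $\square$

## 5 Splitting every cut

**Lemma 5.1 (cut splitting).** *There is a constant $\kappa_0$ such that the edges of every $\kappa_0$-edge-connected loopless multigraph $H=(V,E)$ can be two-coloured with each colour holding at least a $10^{-7}$ fraction of every cut.*

*Proof.* Put $\epsilon=1/200$, $\tau=10^{-10}$ and $\gamma=\epsilon\tau/8$. Orient the edges arbitrarily, and for $e=uv$ write $\nabla_e(U)=\mathbf 1_U(v)-\mathbf 1_U(u)$.

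We will represent each edge either by a detour or by a short vector, and then colour the two kinds of edges separately.

**Step 1: plans.** A *plan* declares each edge $e$ either *detoured* or *embedded*. A detoured edge receives a path in $H-e$ between its ends. Let $\rho_g$ count the detours through the edge $g$. An embedded edge receives a vector $z_e$ in a Euclidean space, with $|z_e|^2\le\tau$.

The plan also specifies a vector $\phi_U$ for each $U\subseteq V$, and an *error load* $\beta\in\mathbb Z_{\ge0}^E$. For all $U$ we require $\langle z_e,\phi_U\rangle\in\{0,\pm1\}$ and
$$|\phi_U|^2\le|\delta(U)|+\beta(\delta(U)),\qquad\sum_{e\text{ embedded}}\big|\langle z_e,\phi_U\rangle-\nabla_e(U)\big|\le\beta(\delta(U)).\tag{2}$$

We claim that, if $\kappa_0$ is large, every positive length vector $\ell$ admits a plan with
$$\ell^{\mathsf T}(\rho+\beta/\tau)\le(1+2\epsilon)\,\ell(E).\tag{3}$$

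By tree packing, some spanning tree has $\ell(T)\le\ell(E)/\lfloor\kappa_0/2\rfloor$. Use the notation of Section 4 for this tree. Give each inessential edge outside $T$ a shortest detour. Then $\ell^{\mathsf T}\rho\le(1+8\gamma)\ell(E)$. All other edges are embedded. For $e\in T$, put $z_e=0$ and add $1$ to $\beta_e$.

For $e\in E_r$, move both ends into $X_r$ along shortest paths of length at most $3\gamma r$, and add these paths to $\beta$. Call the moved edge $e'$. The difference $|\nabla_{e'}(U)-\nabla_e(U)|$ is at most the number of times these two paths cross $\delta(U)$.

The moved edges of scale $r$ form a multigraph on $X_r$. Let $\iota_{e'}$ be their signed incidence vectors, and let $L_r=\sum\iota_{e'}\iota_{e'}^{\mathsf T}$ be the Laplacian, with pseudoinverse $L_r^+$. In $\bigoplus_r\mathbb R^{X_r}$, set
$$z_e=(L_r^{+})^{1/2}\iota_{e'},\qquad\phi_U=\bigoplus_r L_r^{1/2}\mathbf 1_{U\cap X_r}.$$
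Then $\langle z_e,\phi_U\rangle=\nabla_{e'}(U)$, and $|\phi_U|^2$ counts the moved edges that cross the cut. Moreover,
$$\sum_{e\in E_r}|z_e|^2=\operatorname{rank}L_r\le|X_r|.$$
So at most $|X_r|/\tau$ edges of $E_r$ have $|z_e|^2>\tau$. For each of these, reset $z_e=0$ and add $1$ to $\beta_e$, leaving $\phi_U$ unchanged.

Now (2) holds. By Lemma 4.1, for large $\kappa_0$,
$$\ell^{\mathsf T}\beta\le6\gamma\,\ell(E)+\big(1+2C(\gamma)/\tau\big)\ell(T)\le7\gamma\,\ell(E).$$
This proves (3).

The construction yields only finitely many plans as $\ell$ varies. The minimax theorem therefore gives a random plan with $\mathbb E[\rho_g+\beta_g/\tau]\le1+2\epsilon$ for every edge $g$. In particular,
$$\mathbb E\rho_g\le1+2\epsilon,\qquad\mathbb E\beta_g\le2\tau.\tag{4}$$

Let $p_e$ be the probability that $e$ is embedded. Put $\Sigma=\{e:p_e\ge\epsilon\}$ and $\Gamma=E\setminus\Sigma$. The colourings below do not depend on a cut. When checking a cut $\delta(U)$, we write $\chi_e=|\nabla_e(U)|$ and $\chi(X)=|X\cap\delta(U)|$.

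**Step 2: colouring $\Sigma$.** Set $z_e=0$ whenever $e$ is detoured. Regard the random vectors $z_e$ and $\phi_U$ as single vectors $Z_e$ and $\Phi_U$ in the direct sum over all plans, with the inner product $\mathbb E\langle\cdot,\cdot\rangle$. By (2) and (4),
$$|Z_e|^2\le\tau,\qquad|\Phi_U|^2\le2\chi(E),\qquad\sum_e\big|\langle Z_e,\Phi_U\rangle-p_e\nabla_e(U)\big|\le2\tau\chi(E).$$
Both numbers inside the last absolute value lie in $[-1,1]$. Hence
$$\sum_e\big|\langle Z_e,\Phi_U\rangle^2-p_e^2\chi_e\big|\le4\tau\chi(E).$$

Apply Lemma 3.2 to $(Z_e)_{e\in\Sigma}$, obtaining parts $\Sigma_1,\Sigma_2$. Evaluate its conclusion at $\Phi_U$ and use $\epsilon\le p_e\le1$. Since $134+4+4/3<140$,
$$\chi(\Sigma_i)\ge\frac{\epsilon^2}{3}\chi(\Sigma)-140\tau\chi(E)\qquad(i=1,2).\tag{5}$$

**Step 3: colouring $\Gamma$.** For $e\in\Gamma$ and $g\in E$, let $F_{eg}$ be the probability that $e$ is detoured through $g$, divided by $1-\epsilon$. Any detour of a cut edge crosses the cut. Together with (4), this gives
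$$\chi_e\le\sum_gF_{eg}\chi_g,\qquad F_{ee}=0,\qquad\sum_{e\in\Gamma}F_{eg}\le\frac{1+2\epsilon}{1-\epsilon}\le\frac{65}{64}.\tag{6}$$

Write $F(X,g)=\sum_{e\in X}F_{eg}$, and start with empty sets $Q$ and $R$. Scan $\Gamma$ in any order, adding $g$ to $Q$ if currently $F(Q,g)<1/4$. Then scan $Q$ in the reverse order, adding $g$ to $R$ if currently $F(R,g)<1/4$. At the end:

- $F(R,g)\le1/2$ for $g\in R$, since the earlier and the later members each contribute at most $1/4$;
- $F(R,g)\ge1/4$ for $g\in Q\setminus R$;
- $F(Q,g)\ge1/4$ for $g\in\Gamma\setminus Q$.

Put $R'=\Gamma\setminus R$. Summing the first inequality of (6) over $R$ gives
$$\chi(R)\le\tfrac12\chi(R)+\tfrac{65}{64}\chi(R'\cup\Sigma).\tag{7}$$

Next sum it over $R'$, with weight $7/8$ on $Q\setminus R$ and weight $1$ on $\Gamma\setminus Q$. On the right-hand side, an edge of $Q\setminus R$ gets coefficient at most $\frac{65}{64}-\frac14$. An edge of $\Gamma\setminus Q$ gets at most $\frac{65}{64}-\frac18\cdot\frac14$. In both cases the coefficient is at least $1/64$ below the weight on the left. Therefore
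$$\chi(R')\le65\,\chi(R\cup\Sigma).\tag{8}$$

By (7) and (8), both $\chi(R\cup\Sigma)$ and $\chi(R'\cup\Sigma)$ are at least $\chi(E)/66$. Use $R\cup\Sigma_1$ and $R'\cup\Sigma_2$ as the colour classes. By (5), each holds at least the fraction $\epsilon^2/198-140\tau>10^{-7}$ of the cut. $\square$

**Corollary 5.2 (a reserve in every cut).** *There are an integer $\kappa\ge1$ and $\alpha\in(0,1)$ such that every $\kappa$-edge-connected loopless multigraph has an edge set $F$ with*
$$\alpha|\delta(U)|\le|F\cap\delta(U)|\le\tfrac12|\delta(U)|\qquad\text{for all }U.$$

*Proof.* Choose $i$ with $(1-10^{-7})^i\le1/2$, and put $\alpha=10^{-7i}$ and $\kappa=\lceil\kappa_0/\alpha\rceil$. Apply Lemma 5.1 $i$ times, keeping one colour class each time. The connectivity stays at least $\kappa_0$ throughout. $\square$

## 6 Absorbing a third of a flow

We now extract one third of an integral flow in such a way that the remaining two thirds can reproduce any imbalance on it, up to a constant error.

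**Lemma 6.1 (absorption).** *There is an absolute integer $K\ge2$ with the following property. For every integral $\mathbf b$-flow $\mathbf N$ of value $3j$, where $j\ge1$ is an integer, there are units $\mathbf v_1,\dots,\mathbf v_j$ whose sum $\mathbf N_0$ satisfies:*

1. *$\mathbf N_0\le\mathbf N$ and $\|\mathbf N_0-\mathbf N/3\|\le K$.*
2. *For all $\lambda_1,\dots,\lambda_j\in[-1,1]$ summing to zero, there is a circulation $\mathbf u$ with*
$$|\mathbf u|\le K(\mathbf N-\mathbf N_0),\qquad\Big\|\mathbf u-\sum_i\lambda_i\mathbf v_i\Big\|\le K.$$

*Proof.* Take $\kappa$ and $\alpha$ from Corollary 5.2. If $3j<\kappa$, use any $j$ of the units from Lemma 3.1(1) and put $\mathbf u=\mathbf 0$. Both errors are then at most $j$. So assume $3j\ge\kappa$.

**Removing quiet vertices.** Call a vertex *busy* if its inflow or outflow is at least $\kappa$. The source and all sinks are busy.

Replace each arc $a$ that has a non-busy end by $N_a$ parallel arcs of flow one. At each non-busy vertex, match the entering arcs with the leaving arcs. These arcs then chain into paths between busy vertices. Replace each such path by one arc of flow one. The result is an acyclic digraph on the busy vertices.

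Expanding arcs back into paths preserves units, circulations and coordinatewise inequalities. It multiplies maximum norms by at most $\kappa$. At the price of a factor $\kappa$ in $K$, we may therefore assume that every vertex is busy.

**Choosing $\mathbf N_0$.** Let $H$ contain $\min(N_a,\kappa)$ copies of each arc $a$. A path decomposition of $\mathbf N$ has at least $\kappa$ paths from $s$ through any given vertex. So every cut carries total flow at least $\kappa$, and $H$ is $\kappa$-edge-connected as an undirected multigraph. Let $F$ be the set from Corollary 5.2, and let $F_a$ count the copies of $a$ in $F$.

Give each arc of $H$ capacity one. For each $a$, add one further copy of capacity $N_a-\min(N_a,\kappa)$. Filling every copy to a third of its capacity gives a $\mathbf b$-flow of value $j$.

In every cut of $H$, the edges outside $F$ are at least as numerous as those in $F$. By the cut condition, the flow on $F$ can be replaced by a signed flow on $H-F$ of absolute value at most $1/3$ per edge. The resulting $\mathbf b$-flow is nonnegative, respects the capacities, and vanishes on $F$.

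Round this flow and merge parallel copies to obtain $\mathbf N_0$. Then
$$(\mathbf N-\mathbf N_0)_a\ge F_a,\qquad\|\mathbf N_0-\mathbf N/3\|\le\kappa+1.\tag{9}$$
Split $\mathbf N_0$ into units $\mathbf v_1,\dots,\mathbf v_j$.

**Finding the circulation.** The vector $\mathbf e=\sum_i\lambda_i\mathbf v_i$ is a circulation with $|\mathbf e|\le\mathbf N_0$. If $N_a\ge6\kappa$, then (9) gives $(\mathbf N_0)_a\le2N_a/3$, and hence $|e_a|\le2(\mathbf N-\mathbf N_0)_a$.

Let $\mathbf e'$ be the restriction of $\mathbf e$ to the arcs with $N_a<6\kappa$. On these arcs $|e'_a|\le6\min(N_a,\kappa)$. The net inflow of $\mathbf e'$ into any set $U$ is therefore at most
$$6|\delta_H(U)|\le(6/\alpha)|F\cap\delta_H(U)|.$$
By the cut condition, some signed flow $\mathbf f$ with $|f_a|\le(6/\alpha)F_a$ has the same net inflows as $\mathbf e'$.

Now $\mathbf u=\mathbf e-\mathbf e'+\mathbf f$ is a circulation satisfying
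$$|\mathbf u|\le(2+6/\alpha)(\mathbf N-\mathbf N_0),\qquad\|\mathbf u-\mathbf e\|\le6\kappa+6\kappa/\alpha.$$
Thus $K=\lceil12\kappa^2/\alpha\rceil$ works in all cases. $\square$

## 7 Balanced decompositions and constant radius

**Theorem 7.1 (balanced decomposition).** *There is an absolute constant $C_0$ with the following property. Let $\mathbf N$ be an integral $\mathbf b$-flow of value $n\ge1$ in an acyclic digraph. Let $w_1,\dots,w_n$ be real numbers with mean $\bar w$ and spread $\omega=\max_iw_i-\min_iw_i$. Then $\mathbf N$ is a sum of units $\mathbf v_1,\dots,\mathbf v_n$ with*
$$\Big\|\sum_iw_i\mathbf v_i-\bar w\,\mathbf N\Big\|\le C_0\,\omega.$$

*Proof.* Put $M=4K$ and $C_0=3M^3$. We induct on the number of distinct weights. If there is only one, use Lemma 3.1(1).

Otherwise cut the range of the weights into $M$ intervals of length $\omega/M$. Let $I_1,\dots,I_M$ be the corresponding groups of indices, from left to right, and let $n_p=|I_p|$. Every group has fewer distinct weights than the whole list.

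For a nonempty group, let $\bar w_p$ be its mean and put $\mu_p=\bar w_p-\bar w$. Then $|\mu_p|\le\omega$ and $\sum_pn_p\mu_p=0$. If group $p$ receives the flow $\mathbf N_p$, where $\sum_p\mathbf N_p=\mathbf N$, the error vector is
$$\sum_p\mu_p\Big(\mathbf N_p-\frac{n_p}{n}\mathbf N\Big)+\sum_p\mathbf e_p,\qquad\text{where }\ \mathbf e_p=\sum_{i\in I_p}(w_i-\bar w_p)\mathbf v_i.\tag{10}$$
Induction can decompose any $\mathbf N_p$ so that $\|\mathbf e_p\|\le C_0\omega/M$. We will use it on at most $M-1$ groups.

If some group is empty, choose the flows $\mathbf N_p$ by Lemma 3.1(2). Then (10) has norm at most $M^2\omega+(M-1)C_0\omega/M\le C_0\omega$.

**The group to eliminate.** Suppose now that no group is empty. Let $I_{p_0}$ be a smallest group, and let $j$ be its size. Choose $p_-\in\{1,2\}$ and $p_+\in\{M-1,M\}$, both different from $p_0$. Since $M\ge8$,
$$\theta:=\mu_{p_+}-\mu_{p_-}\ge\omega/2.$$

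By Lemma 3.1(2), split $\mathbf N$ into $M$ integral flows, each within $M$ of its proportional share:

- a flow $\mathbf N^\circ$ of value $3j$;
- flows $\mathbf P_{p_\pm}$ of values $n_{p_\pm}-j$;
- a flow $\mathbf N_p$ of value $n_p$ for each $p\notin\{p_0,p_-,p_+\}$.

Apply Lemma 6.1 to $\mathbf N^\circ$, and give its $j$ units to the indices of $I_{p_0}$ in any order. Let $\mathbf N_{p_0}$ be their sum, and put $\mathbf R=\mathbf N^\circ-\mathbf N_{p_0}$.

The coefficients in $\mathbf e_{p_0}$ sum to zero and have absolute value at most $\omega/M$. Since $K/M=1/4$, the lemma gives a circulation $\mathbf u$ with
$$|\mathbf u|\le\frac\omega4\mathbf R,\qquad\|\mathbf u-\mathbf e_{p_0}\|\le\frac\omega4.$$

**The exchange.** We have $|\mathbf u/\theta|\le\mathbf R/2$. So $\mathbf R/2-\mathbf u/\theta$ is a $\mathbf b$-flow of value $j$ lying between $\mathbf 0$ and $\mathbf R$. Round it to $\mathbf R_+$, and set
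$$\mathbf N_{p_+}=\mathbf P_{p_+}+\mathbf R_+,\qquad\mathbf N_{p_-}=\mathbf P_{p_-}+\mathbf R-\mathbf R_+.$$
Every $\mathbf N_p$ is now an integral $\mathbf b$-flow of value $n_p$, and these flows sum to $\mathbf N$.

By Lemma 6.1(1),
$$\Big\|\mathbf N_{p_0}-\frac jn\mathbf N\Big\|\le K+\frac M3,\qquad\Big\|\frac{\mathbf R}2-\frac jn\mathbf N\Big\|\le\frac K2+\frac M3.$$
Hence $\mathbf N_p-n_p\mathbf N/n$ is within $2M$ of $-\mathbf u/\theta$ for $p=p_+$, of $\mathbf u/\theta$ for $p=p_-$, and of $\mathbf 0$ for all other $p$. The first sum in (10) is therefore within $2M^2\omega$ of $-\mathbf u$, which cancels $\mathbf e_{p_0}$ up to $\omega/4$.

Apply induction to the other $M-1$ groups. The total error is at most
$$2M^2\omega+\frac\omega4+(M-1)\frac{C_0\omega}M\le C_0\omega.\qquad\square$$

**Theorem 7.2 (constant radius for bounded label rank).** *Let $C=2(C_0+1)$. On an acyclic digraph, every feasible flow of an instance with label rank $\nu$ has a two-sided exact-mean decomposition of radius $C\nu D$. If instead the commodities of each band $(2^{-i-1}D,2^{-i}D]$ have label rank at most $\nu$, then radius $2C\nu D$ suffices.*

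*Proof.* First consider one product block, with list $d_1,\dots,d_n$, mean $\bar d$ and maximum $D'$. For a feasible flow $\mathbf p$, the flow $\mathbf p/\bar d$ has value $n$. Let $\mathbf N$ be a rounding of it. Theorem 7.1 gives a routing $\mathbf y=\sum_id_i\mathbf v_i$ inside $\operatorname{supp}(\mathbf p)$ with
$$\|\mathbf y-\mathbf p\|\le\|\mathbf y-\bar d\,\mathbf N\|+\bar d\le(C_0+1)D'.$$
By Lemma 3.3, every feasible flow of the block has a two-sided exact-mean decomposition of radius $CD'$.

For several blocks, divide the flow among them along a path decomposition and sample their laws independently. Means and radii add, as in [14, Theorem 4.1]. This gives $C\nu D$ in the first case and $\sum_{i\ge0}C\nu2^{-i}D=2C\nu D$ in the second. $\square$

**Corollary 7.3 (few sinks).** *Suppose the commodities have $q$ distinct sinks. In any digraph, for every feasible $\mathbf x$ and every $\mathbf c\ge\mathbf 0$, some routing satisfies $\mathbf c^{\mathsf T}\mathbf y\le\mathbf c^{\mathsf T}\mathbf x$ and $\mathbf y\le\mathbf x+CqD\mathbf 1$. If the digraph is acyclic, we can also require $\mathbf y\ge\mathbf x-CqD\mathbf 1$.*

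*Proof.* Cancel the directed cycles of $\mathbf x$, apply Theorem 7.2 with $\nu\le q$, and take a cheapest routing in the law. $\square$

## 8 An explicit bound by rounding up

For product blocks, rounding demands up does work, provided the unused padding is handed to demands that are not yet routed. Let $\log^*m$ be the number of applications of $\log_2$ needed to bring $m$ to at most $1$.

**Theorem 8.1 (recycled padding).** *On an acyclic digraph, suppose an instance has label rank $\nu$ and at most $m\ge2$ demand values in each dyadic band. Then every feasible flow has a two-sided exact-mean decomposition of radius $3\nu D\log^*m$.*

*Proof.* It suffices to obtain radius $3h\log^*m$ for a product block with demands in $[h,2h]$, since the lower endpoints of the bands sum to $D$.

**Few values.** Suppose the list has $n$ entries, taking at most $2^T$ values in an interval of length $h/T$. We claim that radius $3h$ suffices.

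Round $\mathbf x/\bar d$ without bias to $\mathbf N$. This changes the load by at most $2h$. Divide the distinct values into a lower and an upper half, with $n_1,n_2$ entries and means $\bar d_1,\bar d_2$. Give the lower half an unbiased rounding $\mathbf N_1$ of $n_1\mathbf N/n$, and give the upper half the rest. The load changes by
$$(\bar d_1-\bar d_2)(\mathbf N_1-n_1\mathbf N/n).$$
This has mean zero and norm at most the spread of the list. Recurse on both halves. On each of at most $T$ levels the spreads sum to at most $h/T$, which proves the claim.

**Many values.** Now suppose the list lies in a subinterval of $[h,2h]$ of length $h/T$ but takes more than $2^T$ values. Cut this interval into $2^T$ equal cells, and let $Z$ index the entries in a most populated cell. Round every other entry $d_i$ up to the right endpoint $\hat d_i$ of its cell.

The total padding is at most $nh2^{-T}\le h|Z|\le\sum_{i\in Z}d_i$. Consequently
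$$\eta:=\frac{\sum_{i\notin Z}\hat d_i}{\sum_id_i}\le1.$$
Apply the claim to the padded list and the flow $\eta\mathbf x$, obtaining units $\mathbf v_i$ for $i\notin Z$. Then
$$\mathbf x'=(1-\eta)\mathbf x+\sum_{i\notin Z}(\hat d_i-d_i)\mathbf v_i$$
is a feasible flow for $Z$ inside $\operatorname{supp}(\mathbf x)$. The error of this stage is
$$\mathbf x'+\sum_{i\notin Z}d_i\mathbf v_i-\mathbf x=\sum_{i\notin Z}\hat d_i\mathbf v_i-\eta\mathbf x,$$
which has mean zero and norm at most $3h$. Continue with $Z$ and $\mathbf x'$, replacing $T$ by $T2^T$.

Starting from $T=1$, we have $2^T\ge m$ by stage $\log^*m$. At that stage the claim finishes the routing. $\square$

## 9 Why many sinks are different: the counting wall

For a product block, Theorem 7.1 labels every rounding of the proportional path counts with load error $O(D)$. This answers [14, Open Problem 11.3] for such blocks, and it does so routing by routing. The routing-by-routing statement fails for general instances.

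**Proposition 9.1 (counts against loads).** *For all positive integers $c$ and $n$, there is an acyclic instance with demands in $[5/4,7/4]$, each split equally between its only two paths, with the following property. Every routing whose path counts are within $c$ of the fractional counts on all arcs overloads some arc by at least $n/(32c)-2c$.*

*Proof.* Take a directed path starting at $s$. Index its arcs by the $\pm1$ words of length at most $n$, in depth-first order. For a word $\xi$ of length less than $n$, the arcs indexed by its proper extensions form an interval. Create a sink for $\xi$ with an early exit just before this interval and a late exit just after it.

Let $S(\xi)$ be the sum of the letters of $\xi$, truncated to $[-2c,2c]$. Give this sink the demand $3/2-S(\xi)/(8c)$.

Given a routing, start with the empty word $\xi_0$. Obtain $\xi_{j+1}$ by appending $\epsilon_j=+1$ if the commodity of $\xi_j$ exits late, and $\epsilon_j=-1$ otherwise. Put $S_j=\sum_{i<j}\epsilon_i$. The count error on arc $\xi_j$ is $S_j/2$. So $|S_j|\le2c$, and no truncation occurs along these words.

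Since $\sum_{j<n}\epsilon_jS_j=(S_n^2-n)/2$, the overload on arc $\xi_n$ is
$$\frac12\sum_{j<n}\epsilon_j\Big(\frac32-\frac{S_j}{8c}\Big)=\frac{3S_n}4+\frac{n-S_n^2}{32c}\ge\frac n{32c}-2c.\qquad\square$$

This proposition restricts a method. It gives no lower bound for routings whose path counts are unconstrained.

## 10 Discussion and open problems

Many incomparable demand values cannot, by themselves, force a large radius. By Theorem 7.2, any family of instances with unbounded cost-preserving constant must have unbounded label rank inside a single band. It therefore needs many values and many sinks that request them in different proportions. We have not decided whether such a family exists.

**Open Problem 10.1 (dependence on label rank).** *Can the factor $\nu$ in Theorem 7.2 be replaced by $O(\log(2\nu))$, or by a constant?* A constant would settle the unrestricted problem. By Proposition 9.1, such a proof must allow path counts to drift.

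**Open Problem 10.2 (the one-sink constant).** *Determine the optimal radius for one sink, and attain a constant radius in polynomial time.*

**Open Problem 10.3 (beyond networks).** *Does Theorem 7.1 hold for the nonnegative integer solutions of every totally unimodular system?*

## References

[1] M. Majthoub Almoghrabi, M. Skutella, and P. Warode. Integer and unsplittable multiflows in series-parallel digraphs. arXiv:2412.05182, 2024.

[2] N. Anari and S. Oveis Gharan. Effective-resistance-reducing flows, spectrally thin trees, and asymmetric TSP. FOCS 2015.

[3] N. Bansal, H. Jiang, R. Meka, S. Singla, and M. Sinha. Prefix discrepancy, smoothed analysis, and combinatorial vector balancing. ITCS 2022.

[4] K. Bérczi, S. Liu, V. Reis, and J. Tarnawski. Weighted equitability and matroid-constrained discrepancy. arXiv:2608.13983, 2026.

[5] G. Borradaile, H. Le, and C. Wulff-Nilsen. Minor-free graphs have light spanners. FOCS 2017.

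[6] V. Chvátal and L. Lovász. Every directed graph has a semi-kernel. In *Hypergraph Seminar*, Lecture Notes in Mathematics 411, 1974.

[7] Y. Dinitz, N. Garg, and M. X. Goemans. On the single-source unsplittable flow problem. *Combinatorica* 19:17–41, 1999.

[8] D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics* 7:1073–1082, 1957.

[9] N. Karmarkar and R. M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. FOCS 1982.

[10] N. Kumar and C. Swamy. Single-source minimum-cost unsplittable flow in general directed graphs. arXiv:2612.31717, 2026.

[11] H. Le and S. Solomon. A unified framework for light spanners. STOC 2023.

[12] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics* 182:327–350, 2015.

[13] S. Morell and M. Skutella. Single source unsplittable flows with arc-wise lower and upper bounds. *Mathematical Programming* 192:477–496, 2022.

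[14] S. Nikolenko. Exact-mean decompositions for cost-preserving single-source unsplittable flows: Demand scales and local interaction structure. Preprint, August 2026.

[15] OpenAI. The strong thin tree conjecture. Preprint, github.com/openai/math, September 2026.

[16] D. Rybin. A counterexample to Goemans' cost-preserving unsplittable flow conjecture. Announcement, July 2026.

[17] C. Swamy, V. Traub, L. Vargas Koch, and R. Zenklusen. Unsplittable cost flows from unweighted error-bounded variants. SOSA 2026. arXiv:2510.21287.

[18] V. Traub, L. Vargas Koch, and R. Zenklusen. Single-source unsplittable flows in planar graphs. arXiv:2308.02651, 2023.

[19] W. T. Tutte. On the problem of decomposing a graph into $n$ connected factors; and C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. *Journal of the London Mathematical Society* 36:221–230 and 445–450, 1961.
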